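# Sharp Max–Min Bounds on the Optimality Gap of Warm-Started Hyperparameter Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how well a target task can be tuned with the help of $T$ solved source tasks. Ram (2022) bounds the optimality gap of a pruned search space by the distance to one source that must resemble the target at every hyperparameter. A smaller max–min distance $\rho$ lets the closest source vary with the hyperparameter, but that work reaches it only when the closest sources are known. We prove a general pruning bound that contains Ram's and gives a gap of $2T\rho$ without this knowledge. The constant $2T$ is optimal for every finite budget. For unimodal surrogates in $h$ dimensions, our search space has at most $\sum_{j=1}^{h+1}\binom Tj$ points, and this is exactly the worst-case budget that a deterministic scheme, adaptive or not, needs for any gap proportional to $\rho$. We also give a few-shot version whose budget does not grow with $T$, and we determine the value of adaptivity up to logarithmic factors.

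## 1 Introduction

Every evaluation in hyperparameter optimization (HPO) trains a model, so it is attractive to reuse work done on earlier tasks. One approach restricts the search to hyperparameters (HPs) suggested by these source tasks. Another combines their surrogate loss functions into a surrogate for the new task.

Ram (2022) analysed both approaches through an HP-dependent Wasserstein discrepancy $e_t(\theta)$ between the target and source $t$. The guarantee for pruning is at best $2\min_t\max_\theta e_t(\theta)$. That paper proposes $\max_\theta\min_t e_t(\theta)$ as the ideal benchmark, and notes that a weighted surrogate reaches it if the weights select the closest source at every HP. From these upper bounds it concludes that pruning is the weaker approach.

**Motivation and contributions.** The ideal weights depend on the unknown target. It therefore remained open whether an algorithm can reach the max–min benchmark, and at what cost. We answer both questions.

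- We bound the gap of any search space in terms of any *set* of sources (Theorem 4.1). Singletons recover Ram's pruning theorem, and the full set gives the max–min benchmark with factor $2T$.
- We show that the factor is exactly optimal (Theorem 4.2). So is the size of the resulting search space, for every nondegenerate collection of sources, after a monotone rescaling of the losses (Theorem 4.3).
- Suppose that the surrogates are unimodal and that at each HP a fraction $p$ of the sources is close to the target. For fixed $h$ and confidence, order $p^{-(h+1)}$ evaluations are then necessary and sufficient, however large $T$ is (Theorem 4.4).
- If an additive error $\eta$ is allowed, the optimal adaptive budget for unimodal surrogates and fixed $h$ is $T^h\min\{T,\log(1/\eta)\}$, within a factor $O(\log T)$ either way (Theorems 5.1 and 5.2).

**Outline.** Earlier work is reviewed in §2, and §3 fixes the setting. Search spaces chosen in advance are treated in §4, and surrogates chosen from target feedback in §5. Limitations and open questions follow in §6 and §7. The proofs are in the appendices.

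## 2 Related Work

Practical warm starts include learned initializations (Feurer et al., 2015), learned search regions (Perrone et al., 2019) and weighted surrogates (Wistuba et al., 2018). The closest theoretical work is Ram (2022), whose framework we use. It gives upper bounds on the gap, and it mentions the maximum of all source surrogates as an example of adaptive weighting. Our construction uses maxima over subsets.

Other guarantees rest on different relations between tasks. Wang et al. (2018) assume a shared Gaussian process prior. Lin et al. (2025) model the difference between source and target by a Gaussian process. Nguyen et al. (2025) bound regret through a weighted sum of per-source function gaps. Lattimore et al. (2020) treat objectives that are uniformly close to a known linear space. In our setting the useful source may change arbitrarily with the HP, and we know of no earlier algorithmic guarantee or lower bound for the max–min benchmark.

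Several of our tools come from optimization and geometry. When the max–min distance is zero, the target loss is a *continuous selection* of the surrogates (Bartels et al., 1995; Guo et al., 2020). In that case it is elementary that a minimizer also locally minimizes the maximum of the active pieces. Theorem 4.1 is a sharp stability version of this observation. Minimizing a maximum of quasiconvex functions, and the use of Helly's theorem there, belong to quasiconvex programming (Amenta et al., 1999; Eppstein, 2004). We also use the sampling argument of Clarkson (1995) and Gärtner and Welzl (2001), and the lexicographic argument from the proof of the fractional Helly theorem (Matoušek, 2002, §8.1). Our lower bounds end with the classical device of hiding one of many disjoint bumps (Novak, 1988).

## 3 Preliminaries

Write $[T]=\{1,\dots,T\}$. The letters $B,I,J$ denote nonempty subsets of $[T]$. The HP space $\Theta\subset\mathbb R^h$, $h\ge1$, is compact and convex, and topological notions are relative to $\Theta$.

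**HPO tasks.** Training with HP $\theta$ on a sample $S$ from a distribution $D$ produces a model $f_{\theta,S}$. Let $P_\theta(D)$ be the law of $(y,f_{\theta,S}(x))$ for an independent $(x,y)\sim D$. Let $L(\theta,D)$ be the mean of a $\beta$-Lipschitz loss $\ell$ under this law.

The target has distribution $D$, and we put
$$F(\theta)=L(\theta,D),\qquad m=\min_\Theta F,\qquad \operatorname{gap}(\theta)=F(\theta)-m.$$
Source $t\in[T]$ has distribution $D_t$ and a known surrogate $s_t:\Theta\to\mathbb R$. The surrogate is *exact* if $s_t=L(\cdot,D_t)$. The following assumption is in force throughout.

*Assumption 3.1.* The task losses are $\gamma$-Lipschitz in $\theta$, and the surrogates are continuous.

Some results also require *unimodal* (strictly quasiconvex) surrogates. This means that $s_t(\theta)<\max\{s_t(\theta'),s_t(\theta'')\}$ whenever $\theta$ lies strictly between distinct points $\theta'$ and $\theta''$. The target is never assumed to be unimodal.

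**Few-shot schemes.** A *$k$-shot scheme* knows the sources, evaluates $F$ at no more than $k$ HPs, and returns the best of them, $\hat\theta$. It has no other access to the target. It may be randomized and adaptive. It is *non-adaptive* if its choice of HPs does not depend on the observed values.

**Discrepancy between tasks.** Let $W_1$ be the 1-Wasserstein distance, the infimum of the expected distance over couplings. Define
$$e_t(\theta)=\beta\,W_1\big(P_\theta(D),P_\theta(D_t)\big)+|L(\theta,D_t)-s_t(\theta)|.$$
Applying the Lipschitz property of $\ell$ under any coupling gives, as in Ram (2022, Lemma 3.1),
$$|F(\theta)-s_t(\theta)|\le e_t(\theta).\tag{1}$$
We measure how well a set of sources describes the target by
$$\rho(J)=\sup_{\theta\in\Theta}\min_{t\in J}e_t(\theta),\qquad \rho_r=\min_{|J|\le r}\rho(J).$$
The sequence $\rho_1\ge\dots\ge\rho_T$ runs from the min–max distance to the max–min distance.

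**Known results.** Suppose the surrogates are exact and $\phi_t$ minimizes $s_t$. Theorem 4.1 of Ram (2022) states that a search within $\bar\Theta\subset\Theta$ satisfies
$$\operatorname{gap}(\hat\theta)\le\min_{t:\,\phi_t\in\bar\Theta}\Big(\gamma\max_{\theta\in\bar\Theta}\|\theta-\phi_t\|+2\rho(\{t\})\Big).\tag{2}$$
Theorem 5.1 there states that minimizing a weighted average $\sum_t\alpha_t(\theta)s_t(\theta)$ of general surrogates gives
$$\operatorname{gap}(\hat\theta)\le2\sup_\theta\sum_t\alpha_t(\theta)e_t(\theta).\tag{3}$$
The right side of (2) is at least $2\rho_1$. The right side of (3) is at least $2\rho_T$, with equality for weights that select $\arg\min_t e_t(\theta)$.

## 4 Pruned Search Spaces

If the target follows different sources in different regions, its optimum can be far from every source optimum. We therefore also keep HPs that are compromises between several sources. Define the *envelope* of $I$ and its minimum by
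$$M_I(\theta)=\max_{t\in I}s_t(\theta),\qquad v(I)=\min_\Theta M_I,$$
and fix a global minimizer $\phi_I$ of $M_I$. The *compromise HPs* of $J$ are
$$\Phi(J)=\{\phi_J\}\cup\bigcup_{I\subset J}\{\phi:\ \phi\text{ is a local minimizer of }M_I\text{ and }M_I(\phi)<v(J)\}.$$
They depend only on the surrogates. The proofs for this section are in Appendix B.

**Theorem 4.1.** *Let $\hat\theta$ be the best HP in any finite nonempty set $E\subset\Theta$ of evaluated HPs. Then*
$$\operatorname{gap}(\hat\theta)\le\min_{J\subseteq[T]}\Big(\gamma\sup_{\phi\in\Phi(J)}\min_{\theta\in E}\|\theta-\phi\|+2|J|\,\rho(J)\Big).\tag{4}$$

Since $\Phi(\{t\})=\{\phi_t\}$, the singleton terms of (4) already imply (2), under the same assumptions. The other terms suggest the pruned spaces
$$\bar\Theta_r=\bigcup_{|J|\le r}\Phi(J),\qquad r\in[T].$$

**Corollary 4.1.** *If $\bar\Theta_r$ is finite, evaluating it gives $\operatorname{gap}(\hat\theta)\le\min_{j\le r}2j\rho_j$. For unimodal surrogates, the following also hold.*

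*(a) We have $\bar\Theta_r=\{\phi_B:|B|\le\min(r,h+1)\}$, so*
$$|\bar\Theta_r|\le N(T,r):=\sum_{j=1}^{\min(r,h+1)}\binom Tj.$$

*(b) Similarity is needed only at HPs that are good for the target. If $|J|\le r$, $\Lambda>2|J|\rho\ge0$, and $\min_{t\in J}e_t(\theta)\le\rho$ whenever $\operatorname{gap}(\theta)<\Lambda$, then $\operatorname{gap}(\hat\theta)\le2|J|\rho$.*

In particular, if all surrogates have uniform error at most $\epsilon_0$, evaluating $\bar\Theta_T$ gives
$$\operatorname{gap}(\hat\theta)\le2T\Big(\epsilon_0+\beta\sup_{\theta\in\Theta}\min_{t\in[T]}W_1\big(P_\theta(D),P_\theta(D_t)\big)\Big).$$
So a pruned space can have a max–min guarantee.

*Remark.* The improvement over (2) and (3) can be unbounded. Take $\Theta=[-1,1]$ and $s_{1,2}(\theta)=(\theta\pm1)^2$, with the three targets $s_1$, $s_2$ and $\max\{s_1,s_2\}$, realized as in Lemma A.3. The set $\bar\Theta_2=\{-1,0,1\}$ solves all three exactly, and (4) is zero. On the third target, both source optima have gap $3$. For any weight functions fixed in advance, (3) is at least $4$ on one of the first two targets.

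**The factor is optimal.** For later use, let $\rho^{(q)}$ be the supremum over $\theta$ of the $q$-th smallest of $e_1(\theta),\dots,e_T(\theta)$. All our lower bounds use exact surrogates.

**Theorem 4.2.** *Let $\Theta=[0,1]^h$, $\gamma>0$ and $\varepsilon\in(0,1)$, and let $k,r,q$ be positive integers with $rq\le T$. Let*
$$0<\rho\le\frac{\gamma}{8r\lceil(k/\varepsilon)^{1/h}\rceil}.$$
*There are strictly convex $\gamma$-Lipschitz sources with the following property. For every $k$-shot scheme, some $\gamma$-Lipschitz target has $\rho_r\le\rho$ and $\rho^{(q)}\le\rho$, while*
$$\Pr\big[\operatorname{gap}(\hat\theta)\ge(1-\varepsilon)\,2r\rho\big]\ge1-\varepsilon.$$

With $r=T$, this shows that no finite budget guarantees $C\rho_T$ for any $C<2T$. In particular, the ideal weights in (3) cannot be learned from a bounded number of target losses.

**The budget is optimal.** Applying one strictly increasing continuous function to all surrogates changes neither $\bar\Theta_r$ nor unimodality. Up to such a change of scale, every point of $\bar\Theta_r$ is needed.

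**Theorem 4.3.** *(a) Let $g_1,\dots,g_T$ be any Lipschitz functions on $\Theta$ whose envelopes have unique global minimizers and whose set $\bar\Theta_r$ is finite. For every $C\ge0$ there is a strictly increasing Lipschitz function $\psi$ such that the following holds for the sources $s_t=\psi\circ g_t$. Any $k$-shot scheme that achieves $\operatorname{gap}(\hat\theta)\le C\rho_r$ with probability at least $1-\varepsilon$ on every target has*
$$k\ge(1-\varepsilon)\,|\bar\Theta_r|.$$

*(b) For all $T$ and $h$, there are strictly convex Lipschitz functions $g_1,\dots,g_T$ on a cube with $|\bar\Theta_r|=N(T,r)$ for every $r$.*

For unimodal sources and deterministic schemes, the worst case thus has an exact threshold. With $N(T,r)-1$ evaluations, no finite multiple of $\rho_r$ can be guaranteed. With $N(T,r)$ evaluations the factor $2r$ is achieved, and no larger budget lowers it.

**Sampled compromise HPs.** We now turn to budgets $k\ll T$. In a large repository, many sources may be close to the target at each HP, although which ones may change from one HP to the next. This is what $\rho^{(q)}$ measures.

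Fix $q\in[T]$ and $\lambda,\varepsilon\in(0,1)$, and put $p=q/T$. In each of $\lceil\log_2(1/\varepsilon)\rceil$ independent rounds, draw $\lfloor2(h+1)/(\lambda p)\rfloor$ sources uniformly with replacement. Evaluate $\phi_B$ for every set $B$ of at most $h+1$ sources drawn in that round.

**Theorem 4.4.** *For unimodal surrogates, this scheme uses at most $\lceil\log_2(1/\varepsilon)\rceil\,\big(2e/(\lambda p)\big)^{h+1}$ evaluations. With probability at least $1-\varepsilon$,*
$$\operatorname{gap}(\hat\theta)\le\frac{2\rho^{(q)}}{(1-\lambda)p}.$$
*Conversely, for every $C\ge0$ there are unimodal sources on which guaranteeing a gap of at most $C\rho^{(q)}$ with probability $1-\varepsilon$ requires $k\ge(1-\varepsilon)N(\lfloor1/p\rfloor,\lfloor1/p\rfloor)$.*

For fixed $h,\lambda,\varepsilon$, both budgets are of order $p^{-(h+1)}$. By Theorem 4.2, the factor in the gap cannot be below $2\lfloor1/p\rfloor$.

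The few-shot bound of Ram (2022, Corollary 4.2) takes the supremum over HPs first and a quantile over sources second. Theorem 4.4 exchanges the two, at a necessary cost in factor and budget. Its bound can vanish even when no source is uniformly close to the target.

## 5 Surrogate Functions

Each envelope $M_I$ is a weighted surrogate that puts all weight on the most pessimistic source in $I$. We now use target evaluations to decide which envelopes to minimize. By Theorem 4.3, this cannot help in the worst case if the gap must be proportional to $\rho_T$. It does help once a small additive error is allowed. In this section the losses lie in $[0,1]$ and the surrogates are unimodal. The proofs are in Appendix C.

To *probe* a level $c$ is to evaluate $\phi_I$ for every inclusion-maximal set $I$ with $v(I)\le c$, if there is any. Fix $\eta,\varepsilon\in(0,1)$ and $\lambda\in(0,1]$, and put $Q=\lceil\log_2(1/\eta)\rceil$. *Level search* first evaluates an arbitrary HP. Then, for $j=0,\dots,Q-1$, it performs the following stage:

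1. Let $u$ be the smallest target loss seen so far.
2. Draw $\lceil(4/\lambda)\ln(Q/\varepsilon)\rceil$ independent uniform levels from $[u-2^{-j},u]$, and probe each of them.

**Theorem 5.1.** *Level search uses at most*
$$1+Q\Big\lceil\frac4\lambda\ln\frac Q\varepsilon\Big\rceil\sum_{j=1}^h\binom Tj$$
*evaluations. With probability at least $1-\varepsilon$,*
$$\operatorname{gap}(\hat\theta)\le\max\{(1+\lambda)\,2T\rho_T,\ \eta\}.$$

The scheme needs neither $\rho_T$ nor $\gamma$. The exponent of $T$ in its budget is $h$ rather than $h+1$. The next result shows that this saving requires adaptivity and is nearly the largest possible.

**Theorem 5.2.** *Let $n=\lfloor T/(h+1)\rfloor\ge1$ and $C\ge0$. In each case below there are unimodal sources on a cube such that guaranteeing $\operatorname{gap}(\hat\theta)\le C\rho_T+\eta$ with probability $1-\varepsilon$ on every target requires the stated budget.*

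*(a) If $0\le\eta<1/(12T^3)$, a non-adaptive scheme needs $k\ge(1-\varepsilon)n^{h+1}$.*

*(b) If $0<\eta\le1/4$, every scheme needs*
$$k\ge(1-\varepsilon)\frac{n^h}{h+1}\min\Big\{n,\ 1+\Big\lfloor\frac{\ln(1/(4\eta))}{2\ln(2C+3)}\Big\rfloor\Big\}.$$

Fix $h$ and $\varepsilon$, and take $C=4T$ and $\eta\le1/4$. The cheaper of level search and Corollary 4.1, together with (b), places the optimal budget within a factor $O(\log T)$ of
$$T^h\min\{T,\log(1/\eta)\}.$$
At $\eta=T^{-4}$, for example, adaptive surrogates need about $T^h$ evaluations, while any list of HPs fixed in advance needs order $T^{h+1}$. Thus target feedback can save a factor of nearly $T$ in the budget, although it cannot lower the factor $2T$ in the gap.

## 6 Limitations and Broader Impact Statement

**Limitations.** Theorem 4.1 needs no shape assumption, but our explicit budgets need unimodal surrogates. Pushak and Hoos (2022) give empirical evidence of simple structure in HP landscapes, while Stephenson et al. (2021) show that quasiconvexity can fail even for ridge regression. Computing compromise HPs requires the source surrogates, and not only their minimizers. The worst-case budgets grow exponentially with $h$ unless $r$ is bounded.

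The lower bounds concern schemes that see only target losses, so they do not rule out gains from meta-features. The rescaled sources in Theorems 4.3, 4.4 and 5.2(b) need not be convex. Finally, we assume exact evaluations. Errors of size at most $\xi$ add $2\xi$ to the upper bounds of §4.

**Broader impact.** The results are mathematical. They may help to budget tuning runs, and we see no specific risk arising from them.

## 7 Conclusion and Future Work

The max–min distance controls the optimality gap of a pruned search space, with optimal factor $2T$. For unimodal sources the deterministic budget for this guarantee is known exactly, and the gain from adaptivity is known up to logarithms. It remains open to remove those logarithms, to find the optimal dependence on $h$ in Theorem 4.4, and to decide whether convex sources allow smaller adaptive budgets when $\eta=0$.

## References

- Amenta, N., Bern, M., and Eppstein, D. (1999). Optimal point placement for mesh smoothing. *Journal of Algorithms* 30.
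- Bartels, S. G., Kuntz, L., and Scholtes, S. (1995). Continuous selections of linear functions and nonsmooth critical point theory. *Nonlinear Analysis* 24.
- Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42.
- Eppstein, D. (2004). Quasiconvex programming. arXiv:cs/0412046.
- Feurer, M., Springenberg, J. T., and Hutter, F. (2015). Initializing Bayesian hyperparameter optimization via meta-learning. *AAAI*.
- Gärtner, B. and Welzl, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry* 25.
- Guo, F., Jiao, L., and Kim, D. S. (2020). On continuous selections of polynomial functions. arXiv:2007.03952.
- Lattimore, T., Szepesvári, C., and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
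- Lin, H., Zhao, B., Kolar, M., and Liu, C. (2025). Provable accelerated Bayesian optimization with knowledge transfer. arXiv:2511.03125.
- Matoušek, J. (2002). *Lectures on Discrete Geometry*. Springer.
- Nguyen, K., et al. (2025). Clustering-based meta Bayesian optimization with theoretical guarantee. arXiv:2503.06093.
- Novak, E. (1988). *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer.
- Perrone, V., et al. (2019). Learning search spaces for Bayesian optimization: another view of hyperparameter transfer learning. *NeurIPS*.
- Pushak, Y. and Hoos, H. H. (2022). AutoML loss landscapes. *ACM Transactions on Evolutionary Learning and Optimization* 2.
- Ram, P. (2022). On the optimality gap of warm-started hyperparameter optimization. *AutoML Conference*, PMLR 188.
- Stephenson, W. T., Frangella, Z., Udell, M., and Broderick, T. (2021). Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression. *NeurIPS*.
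- Wang, Z., Kim, B., and Kaelbling, L. P. (2018). Regret bounds for meta Bayesian optimization with an unknown Gaussian process prior. *NeurIPS*.
- Wistuba, M., Schilling, N., and Schmidt-Thieme, L. (2018). Scalable Gaussian process-based transfer surrogates for hyperparameter optimization. *Machine Learning* 107.

## A Common Tools

### A.1 Counting sources below a level

Fix $J$, an integer $q\ge1$, a number $\rho\ge0$ and $\Lambda\in(0,\infty]$. Suppose that
$$\operatorname{gap}(\theta)<\Lambda\quad\Longrightarrow\quad|F(\theta)-s_t(\theta)|\le\rho\ \text{ for at least }q\text{ indices }t\in J.\tag{5}$$
We take $\Lambda=\infty$ unless stated otherwise. For $c\ge m+\rho$, define
$$G(c)=\max_{\theta:\,F(\theta)\le c+\rho}\big|\{t\in J:s_t(\theta)\le c\}\big|.$$
The function $G$ is nondecreasing and at most $|J|$. Applying (5) at a minimizer of $F$ shows that $G\ge q$.

A *witness at level $c$* is a pair $(x,I)$, where $x$ attains the maximum and $I=\{t\in J:s_t(x)\le c\}$. Thus $|I|=G(c)$, $M_I(x)\le c$ and $F(x)\le c+\rho$. We write $c_i=m+(2i-1)\rho$ for $i\ge1$.

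The next lemma drives all our upper bounds. It says that the target can rise above the sources in $I$ only by meeting new sources, which makes $G$ grow.

**Lemma A.1.** *Assume (5). Let $c\ge m+\rho$ satisfy $c+\rho<m+\Lambda$, and let $I\subseteq J$ satisfy $G(c+2\rho)<|I|+q$. Then the compact set*
$$A=\{M_I\le c\}\cap\{F\le c+\rho\}$$
*is relatively open in $\{M_I\le c\}$. If the surrogates are unimodal and $A\ne\emptyset$, then $F\le c+\rho$ on all of $\{M_I\le c\}$.*

*Proof.* Suppose $A$ is not relatively open. Then there are points $z_n\to z\in A$ with $M_I(z_n)\le c$ and $F(z_n)>c+\rho$. By continuity, $\operatorname{gap}(z_n)<\Lambda$ for large $n$. After passing to a subsequence, one set $B\subseteq J$ of $q$ indices satisfies (5) at every $z_n$.

For $t\in B$ we have $s_t(z_n)\ge F(z_n)-\rho>c$, so $B\cap I=\emptyset$. In the limit, $s_t(z)\le F(z)+\rho\le c+2\rho$ for $t\in B$. Hence all sources in $I\cup B$ are at most $c+2\rho$ at $z$, and $F(z)\le c+\rho$. This gives $G(c+2\rho)\ge|I|+q$, a contradiction.

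For unimodal surrogates, $\{M_I\le c\}$ is convex and hence connected. Its nonempty open and closed subset $A$ is therefore the whole set. $\square$

### A.2 Unimodal envelopes

We use Helly's theorem in the following form. If finitely many convex subsets of $\mathbb R^h$ have empty intersection, then some $h+1$ or fewer of them do.

**Lemma A.2.** *For unimodal surrogates, $\phi_I$ is the only local minimizer of $M_I$. Moreover, there is $B\subseteq I$ with $|B|\le h+1$ such that $v(I')=v(I)$ and $\phi_{I'}=\phi_I$ whenever $B\subseteq I'\subseteq I$.*

*Proof.* A finite maximum of unimodal functions is unimodal. If $\theta\ne\phi_I$, then $M_I<M_I(\theta)$ on the open segment from $\theta$ to $\phi_I$, so $\theta$ is not a local minimizer.

The convex sets $\{s_t<v(I)\}$, $t\in I$, have empty intersection. Helly's theorem gives $B\subseteq I$ with $|B|\le h+1$ and $v(B)\ge v(I)$. For $B\subseteq I'\subseteq I$,
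$$v(I)\le v(B)\le v(I')\le M_{I'}(\phi_I)\le v(I).$$
So $\phi_I$ minimizes $M_{I'}$, and uniqueness finishes the proof. $\square$

### A.3 Building hard instances

**Lemma A.3.** *Any finite family of Lipschitz functions $g_i:\Theta\to\mathbb R_+$ is the family of losses of HPO tasks $D_i$ with a common learner, such that $\beta W_1(P_\theta(D_i),P_\theta(D_j))=|g_i(\theta)-g_j(\theta)|$.*

*Proof.* Let $D_i$ be the point mass at $(x,y)=(i,0)$, and let $f_{\theta,S}(x)=g_x(\theta)$. Take $\ell(y,y')=|y-y'|$, which has $\beta=1$ for the $\ell_1$ norm on $\mathbb R^2$. Then $P_\theta(D_i)$ is the point mass at $(0,g_i(\theta))$. $\square$

In lower bounds we may therefore specify the sources and finitely many targets directly, with $e_t=|F-s_t|$. The scheme may know this whole family and its Lipschitz constant.

**Lemma A.4.** *Let $U_1,\dots,U_N\subset\Theta$ be disjoint, and let $F_1,\dots,F_N$ be targets. Suppose that each $F_i$ agrees outside $U_i$ with one function $F_0$, or that the scheme is non-adaptive. Then for some $i$, the $k$-shot scheme run on $F_i$ evaluates a point of $U_i$ with probability at most $k/N$.*

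*Proof.* Fix the random seed. In the first case, the runs on $F_i$ and $F_0$ coincide up to and including the first query in $U_i$. The first $k$ queries on $F_0$ meet at most $k$ of the sets. In the second case, all runs use the same points, which again meet at most $k$ of the sets. Average over the seed and over $i$. $\square$

For the next lemma, form envelopes from Lipschitz functions $g_1,\dots,g_T$, and fix thresholds $a_1<b_1<\dots<a_Q<b_Q$. An open set $U\subseteq\Theta$ is an *$r$-well* if there are $I\subseteq J$ with $|J|\le r$, and $j\in[Q]$, such that:

1. $M_I\le b_j$ on $U$, and $M_I=b_j$ on the boundary of $U$;
2. $M_I\le a_j$ somewhere in $U$;
3. $M_J\ge b_j$ outside $U$.

**Lemma A.5.** *Suppose there are $N$ disjoint $r$-wells. Let $C\ge0$, $\kappa=1/(2C+3)$ and $0\le\eta\le\kappa^{2Q-2}/4$. There is a strictly increasing Lipschitz $\psi:\mathbb R\to(0,1)$ such that, for the sources $\psi\circ g_t$, guaranteeing a gap of at most $C\rho_r+\eta$ with probability $1-\varepsilon$ on all $[0,1]$-valued targets requires $k\ge(1-\varepsilon)N$.*

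*Proof.* Choose $\psi$ with
$$\psi(a_j)=1-\tfrac12\kappa^{2j-2},\qquad\psi(b_j)=1-\tfrac12\kappa^{2j-1}\qquad(j\in[Q]).$$
This is possible because the prescribed values increase strictly and lie in $(0,1)$.

For a well $U$ with data $I,J,j$, put $d=\kappa^{2j-1}/2$. Define $F_U=\psi\circ M_I+d$ on $U$, and $F_U=1$ elsewhere. By condition 1, $F_U$ has values in $[0,1]$ and the two formulas agree on the boundary of $U$. A segment that leaves $U$ meets this boundary, so $F_U$ is Lipschitz.

On $U$, the largest rescaled source in $I$ is at distance $d$ from $F_U$. Outside $U$, the largest rescaled source in $J$ lies in $[1-d,1)$ by condition 3. Hence $\rho_r\le d$.

By condition 2, every HP outside $U$ has gap at least $\kappa^{2j-2}/2-d$. This exceeds $Cd+\eta$, because
$$\tfrac12\kappa^{2j-2}-(C+1)d=\tfrac12\kappa^{2j-2}\big(1-(C+1)\kappa\big)>\tfrac14\kappa^{2j-2}\ge\eta.$$
A successful run on $F_U$ must therefore evaluate a point of $U$. Apply Lemma A.4 with $F_0\equiv1$. $\square$

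## B Technical Results for §4

The upper bounds are trivial when the relevant discrepancy is infinite, so we assume that it is finite.

### B.1 Proof of Theorem 4.1

Fix $J$ and let $\rho=\rho(J)$. By (1), condition (5) holds with $q=1$. The $|J|+1$ integers $G(c_1)\le\dots\le G(c_{|J|+1})$ lie between $1$ and $|J|$. So $G(c_{i+1})=G(c_i)$ for some $i\le|J|$. Put $c=c_i$, and note that $c+\rho\le m+2|J|\rho$. We claim that some $\phi\in\Phi(J)$ has $F(\phi)\le c+\rho$.

If $c\ge v(J)$, take $\phi=\phi_J$. By (5), $F(\phi_J)\le M_J(\phi_J)+\rho\le c+\rho$.

If $c<v(J)$, let $(x,I)$ be a witness at level $c$. Since $G(c+2\rho)=|I|$, Lemma A.1 applies, and its compact set $A$ contains $x$. Let $\phi$ minimize $M_I$ over $A$. By relative openness, every point near $\phi$ either lies in $A$ or has $M_I>c\ge M_I(\phi)$. So $\phi$ is a local minimizer of $M_I$ on $\Theta$, with value below $v(J)$. Thus $\phi\in\Phi(J)$, and $F(\phi)\le c+\rho$ because $\phi\in A$.

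In both cases, Assumption 3.1 gives
$$F(\hat\theta)\le F(\phi)+\gamma\min_{\theta\in E}\|\theta-\phi\|\le m+2|J|\rho+\gamma\min_{\theta\in E}\|\theta-\phi\|.$$
As $J$ was arbitrary, (4) follows. $\square$

### B.2 Proof of Corollary 4.1

With $E=\bar\Theta_r$, the distance term in (4) vanishes for all $|J|\le r$. This gives the first claim. Part (a) follows from Lemma A.2 and the fact that $\phi_B\in\Phi(B)$.

For (b), condition (5) holds with $q=1$ and the given $\Lambda$. Choose $c$ as in B.1, and take a witness $(x,I)$ at level $c$. Then $c+\rho\le m+2|J|\rho<m+\Lambda$. By Lemma A.1, $F\le c+\rho$ on $\{M_I\le c\}$. This set contains $\phi_I\in\bar\Theta_r$. $\square$

### B.3 Proof of Theorem 4.2

Let $g(\theta)=\mu\|\theta\|^2$, with $\mu>0$ so small that $g$ is $(\gamma/2)$-Lipschitz and $g\le2\varepsilon r\rho$ on $\Theta$. The sources are the functions $g+(2j-1)\rho$, $j\in[r]$, each used at least $q$ times.

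Let $n=\lceil(k/\varepsilon)^{1/h}\rceil$. Divide $\Theta$ into $n^h$ equal cubes with centres $z_i$, and put
$$F_i(\theta)=g(\theta)+\min\{2r\rho,\ \tfrac\gamma2\|\theta-z_i\|\}.$$
Each $F_i$ is $\gamma$-Lipschitz. Every number in $[0,2r\rho]$ is within $\rho$ of some $(2j-1)\rho$, so $\rho_r\le\rho$ and $\rho^{(q)}\le\rho$.

The open balls $U_i$ around $z_i$ of radius $4r\rho/\gamma\le1/(2n)$ are disjoint. Outside $U_i$ we have $F_i=g+2r\rho$, and the gap there is at least $2r\rho-g(z_i)\ge(1-\varepsilon)2r\rho$. Since $k/n^h\le\varepsilon$, Lemma A.4 completes the proof. $\square$

### B.4 Proof of Theorem 4.3

**(a)** Each $\phi\in\bar\Theta_r$ comes with sets $I\subseteq J$, $|J|\le r$, of one of two types. In the first type, $I=J$ and $\phi=\phi_J$. In the second, $\phi$ is a local minimizer of $M_I$ and $M_I(\phi)<v(J)$. Fix such sets for each $\phi$, and put $a_\phi=M_I(\phi)$.

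In both types, $\phi$ is a strict local minimizer of $M_I$. For the first type, this follows from uniqueness. For the second, any sufficiently close point with the same value is also a local minimizer, and so belongs to the finite set $\Phi(J)$.

Choose $\xi>0$ such that the closed $\xi$-balls around the points of $\bar\Theta_r$ are disjoint, and each $\phi$ is the unique minimizer of its $M_I$ on its ball. By compactness, all sufficiently small $\delta>0$ satisfy the following for every $\phi$:

- $M_I(\theta)>a_\phi+\delta$ when $\|\theta-\phi\|=\xi$;
- for the first type, $M_J(\theta)\ge a_\phi+\delta$ when $\|\theta-\phi\|\ge\xi$;
- for the second type, $v(J)\ge a_\phi+\delta$.

List the distinct values $a_\phi$ as $a_1<\dots<a_Q$. Take $\delta$ smaller than all their differences, and set $b_j=a_j+\delta$. Define
$$U_\phi=\{\theta:\|\theta-\phi\|<\xi,\ M_I(\theta)<a_\phi+\delta\}.$$
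These sets are disjoint $r$-wells. The first property above gives condition 1, the point $\phi$ gives condition 2, and the other two properties give condition 3. Apply Lemma A.5 with $\eta=0$.

**(b)** Choose reals $x_1,\dots,x_T$ that are algebraically independent over $\mathbb Q$. For $\theta\in\mathbb R^h$, define the monic polynomial and the function
$$\pi_\theta(x)=x^h+\sum_{i=1}^h\theta[i]x^{i-1},\qquad H_B(\theta)=\max_{t\in B}|\pi_\theta(x_t)|.$$
For $|B|\le h+1$, we identify the least-norm minimizer $z_B$ of $H_B$ on $\mathbb R^h$.

If $|B|\le h$, the equations $\pi_\theta(x_t)=0$, $t\in B$, form a Vandermonde system $V\theta=b$ of full row rank. So $z_B=V^\top(VV^\top)^{-1}b$.

If $|B|=h+1$, put $w_t=\prod_{u\in B\setminus\{t\}}(x_t-x_u)^{-1}$. By Lagrange interpolation, $\sum_{t\in B}w_t\pi(x_t)$ is the coefficient of $x^h$ in any polynomial $\pi$ of degree at most $h$. Hence $H_B\ge1/\sum_u|w_u|$, with equality exactly when
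$$\pi_\theta(x_t)=\operatorname{sign}(w_t)\Big/\sum_{u\in B}|w_u|\qquad\text{for all }t\in B.$$
By the same identity, the polynomial interpolating these values is monic of degree $h$. It defines $z_B$.

In both cases the coordinates of $z_B$ lie in the field $\mathbb Q(x_t:t\in B)$.

The points $z_B$ are distinct. Suppose instead that $z_B=z_{B'}=z$ and $t\in B'\setminus B$. Then $\pi_z$ has coefficients in $\mathbb F=\mathbb Q(x_u:u\ne t)$. By the description of $z_{B'}$, the value $\pi_z(x_t)$ is either $0$ or $\pm\pi_z(x_u)$ for some $u\ne t$, so it lies in $\mathbb F$. Since $\pi_z$ is nonconstant, $x_t$ is algebraic over $\mathbb F$, a contradiction.

Let $\Theta$ be a cube containing all the $z_B$, and set $g_t(\theta)=|\pi_\theta(x_t)|+\mu\|\theta\|^2$ with $\mu>0$. These functions are strictly convex and Lipschitz on $\Theta$. The minimizers of their envelopes satisfy
$$H_B(\phi_B)+\mu\|\phi_B\|^2\le H_B(z_B)+\mu\|z_B\|^2.$$
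It follows that $\|\phi_B\|\le\|z_B\|$, and that $H_B(\phi_B)\to H_B(z_B)$ as $\mu\to0$. The least-norm minimizer is unique, so $\phi_B\to z_B$. For small $\mu$, the points $\phi_B$ with $|B|\le h+1$ are therefore distinct. Corollary 4.1(a) gives $|\bar\Theta_r|=N(T,r)$. $\square$

### B.5 Proof of Theorem 4.4

**Budget.** Let $n=\lfloor2(h+1)/(\lambda p)\rfloor\ge h+1$. The number of evaluations in one round is at most
$$\sum_{j=1}^{h+1}\binom nj\le\Big(\frac{en}{h+1}\Big)^{h+1}\le\Big(\frac{2e}{\lambda p}\Big)^{h+1}.$$
It remains to show that one round succeeds with probability at least $1/2$.

**Choice of level.** Condition (5) holds with $J=[T]$, the given $q$, and $\rho=\rho^{(q)}$. Since $G$ is bounded, there is a least $i\ge1$ with
$$G(c_{i+1})<G(c_i)+(1-\lambda)q.\tag{6}$$
By minimality, $T\ge G(c_i)\ge q+(i-1)(1-\lambda)q\ge i(1-\lambda)q$. So $i\le1/((1-\lambda)p)$. Put $c=c_i$ and fix a witness $(x,I)$ at level $c$. These choices do not depend on the sample.

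**Sampling.** For a sequence $R$ of sources, write $R\cap I$ for the set of members of $I$ that occur in it. Define
$$V(R)=\{t\in I:s_t(\phi_{R\cap I})>v(R\cap I)\},$$
with $V(R)=I$ if $R\cap I=\emptyset$.

Draw $R^+=(t_1,\dots,t_{n+1})$ uniformly, and let $R^+_{-j}$ omit position $j$. We claim that $t_j\in V(R^+_{-j})$ for at most $h+1$ positions $j$. If $R^+\cap I=\emptyset$, there are none. Otherwise apply Lemma A.2 to $R^+\cap I$, and mark one position for each member of the resulting set $B$. Omitting an unmarked position $j$ changes neither the minimizer nor the minimum, so $t_j\notin V(R^+_{-j})$. This proves the claim.

By exchangeability, a sample $R$ of length $n$ satisfies
$$\frac{\mathbb E|V(R)|}{T}=\Pr\big[t_{n+1}\in V(R^+_{-(n+1)})\big]\le\frac{h+1}{n+1}\le\frac{\lambda p}2.$$
Markov's inequality gives $|V(R)|\le\lambda q$ with probability at least $1/2$.

**The gap.** On this event, $R\cap I\ne\emptyset$, because $|I|\ge q>\lambda q$. By Lemma A.2, the round evaluates $y=\phi_{R\cap I}$. Put $I'=I\setminus V(R)$, which is nonempty. Then
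$$M_{I'}(y)\le v(R\cap I)\le M_I(x)\le c.$$
By (6),
$$|I'|+q\ge G(c)+(1-\lambda)q>G(c+2\rho).$$
So Lemma A.1 applies to $I'$, and its set $A$ contains $x$. Hence $F(y)\le c+\rho=m+2i\rho$, as required.

**Lower bound.** Take the unimodal instance given by Theorem 4.3(a) and (b) with $T'=\lfloor1/p\rfloor$ sources and $r=T'$. Repeat each source at least $q$ times to obtain $T$ sources. For every target, $\rho^{(q)}$ in the new instance equals $\rho_{T'}$ in the old one. So $k\ge(1-\varepsilon)N(T',T')$. $\square$

## C Technical Details for §5

### C.1 Proof of Theorem 5.1

**Cost of a probe.** Fix $c$, and let $K_t=\{s_t\le c\}$, a compact convex set. Let $I$ be maximal with $v(I)\le c$, and let $y$ be the lexicographically least point of $\bigcap_{t\in I}K_t$. By maximality, $I=\{t:y\in K_t\}$.

The set $H\subset\mathbb R^h$ of points lexicographically smaller than $y$ is convex and nonempty, and it misses $\bigcap_{t\in I}K_t$. By Helly's theorem, at most $h+1$ of the sets $H$ and $K_t$, $t\in I$, have empty intersection. They must include $H$, since all these $K_t$ contain $y$. So $y$ is the lexicographically least point of $\bigcap_{t\in B}K_t$ for some $B\subseteq I$ with $1\le|B|\le h$.

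The set $B$ determines $y$, and hence $I$. A probe therefore costs at most $\sum_{j=1}^h\binom Tj$ evaluations, which gives the stated budget.

**Most levels are good.** Use (5) with $J=[T]$, $q=1$ and $\rho=\rho_T$. Call a level $c\ge m+\rho$ *good* if $G(c+2\rho)=G(c)$, and *bad* otherwise.

Let $c$ be good, with witness $(x,I)$. By Lemma A.1, $F\le c+\rho$ on $\{M_I\le c\}$. Extend $I$ to a maximal set $I'$ with $v(I')\le c$. Then $M_I(\phi_{I'})\le c$, so probing $c$ finds a loss of at most $c+\rho$.

For every $b>m+\rho$,
$$\int_{m+\rho}^{b}\big(G(c+2\rho)-G(c)\big)\,dc=\int_b^{b+2\rho}G-\int_{m+\rho}^{m+3\rho}G\le2(T-1)\rho.$$
The integrand on the left is nonnegative, and it is at least $1$ at bad levels. So the bad levels have total measure at most $2(T-1)\rho$.

**One stage.** Condition on the past, and suppose that stage $j$ starts with $u-m\le w:=2^{-j}$. We claim that, with probability at least $1-\varepsilon/Q$, it ends with a gap of at most
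$$2T\rho+\lambda w/4.\tag{7}$$
We may assume that $u-m$ exceeds (7). Then the interval
$$[\,m+\rho,\ m+(2T-1)\rho+\lambda w/4\,]$$
lies in $[u-w,u]$, and its good levels have measure at least $\lambda w/4$. Probing any of them achieves (7). Each draw thus succeeds with probability at least $\lambda/4$. All draws fail with probability at most $(1-\lambda/4)^{(4/\lambda)\ln(Q/\varepsilon)}\le\varepsilon/Q$.

**All stages.** The condition $u-m\le2^{-j}$ holds for $j=0$, since $F$ has values in $[0,1]$. Consider a stage that starts under this condition and achieves (7).

- If $2T\rho>w/4$, the gap is now at most $(1+\lambda)2T\rho$, and it never increases afterwards.
- Otherwise the gap is at most $w/2$, so the condition holds at the next stage.

By a union bound, with probability at least $1-\varepsilon$ either the first case occurs at some stage or the final gap is at most $2^{-Q}\le\eta$. $\square$

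### C.2 Proof of Theorem 5.2

**Construction.** Put
$$P=(h+1)n\le T,\qquad\Theta=[-n,n]^h,\qquad\xi=\frac1{3P},\qquad\mu=\frac{\xi}{2hn^2}.$$
Let $u_1,\dots,u_h$ be the standard basis vectors, and let $u_0=-\sum_{i\ge1}u_i$. Let $w_i=1/P$ for $i\ge1$, and $w_0=1-h/P\ge1/P$. For $0\le i\le h$ and $\nu\in\{0,\dots,n-1\}$, define the strictly convex function
$$g_{i,\nu}(\theta)=\frac{\langle u_i,\theta\rangle+\nu}{w_i}+\mu\|\theta\|^2.$$
Repeat some of these $P$ functions to obtain $T$. On $\Theta$ we have $0\le\mu\|\theta\|^2\le\xi/2$ and $|g_{i,\nu}|\le P(P-1)+\xi/2\le P^2$.

For a tuple $\boldsymbol\nu=(\nu_0,\dots,\nu_h)$, let $\sigma=\sum_i\nu_i<P$ and $M_{\boldsymbol\nu}=\max_ig_{i,\nu_i}$. Define $z_{\boldsymbol\nu}\in\Theta$ by $z_{\boldsymbol\nu}[i]=\sigma/P-\nu_i$ for $i\in[h]$. The fractional parts of the coordinates determine $\sigma$, and the integer parts determine $\nu_1,\dots,\nu_h$. So the $z_{\boldsymbol\nu}$ are $n^{h+1}$ distinct points of the lattice $P^{-1}\mathbb Z^h$.

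For every $i$, including $i=0$,
$$g_{i,\nu_i}(z_{\boldsymbol\nu}+d)=\sigma+\frac{\langle u_i,d\rangle}{w_i}+\mu\|z_{\boldsymbol\nu}+d\|^2.$$
In particular, $M_{\boldsymbol\nu}(z_{\boldsymbol\nu})\le\sigma+\xi/2$.

Let $U_{\boldsymbol\nu}=\{M_{\boldsymbol\nu}<\sigma+\xi\}$. If $z_{\boldsymbol\nu}+d\in U_{\boldsymbol\nu}$, then $\langle u_i,d\rangle<w_i\xi$ for all $i$. These inner products sum to zero and the $w_i$ sum to one, so $\|d\|_\infty<\xi$. The lattice spacing is $3\xi$, so the sets $U_{\boldsymbol\nu}$ are disjoint.

**(a)** Apply the map $y\mapsto(y+P^2)/(2P^2)$ to the functions $g_{i,\nu}$ to obtain the sources, and to the functions $M_{\boldsymbol\nu}$ to obtain the targets. All values lie in $[0,1]$, and every target has $\rho_T=0$. Outside $U_{\boldsymbol\nu}$, the gap of target $\boldsymbol\nu$ is at least
$$\frac{\xi/2}{2P^2}=\frac1{12P^3}>\eta.$$
The non-adaptive case of Lemma A.4 gives $k\ge(1-\varepsilon)n^{h+1}$.

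**(b)** Let $Q$ be the minimum in the statement. Then $Q\le n$ and $\eta\le(2C+3)^{-(2Q-2)}/4$.

The sum $\sigma$ takes $(h+1)(n-1)+1$ values, a number between $n$ and $P$. Let $\sigma_1<\dots<\sigma_Q$ be the $Q$ most frequent ones. Together they account for at least $Qn^{h+1}/P=Qn^h/(h+1)$ tuples.

Set $a_j=\sigma_j+\xi/2$ and $b_j=\sigma_j+\xi$. For each of these tuples, $U_{\boldsymbol\nu}$ is a $T$-well, with $I=J$ consisting of the $h+1$ functions $g_{i,\nu_i}$. Lemma A.5 now gives the stated bound, and the rescaled sources remain unimodal. $\square$
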